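# FREE-ELECTRON COMPRESSED MODES ON A CIRCLE JUST PAST CONTACT: UNIQUENESS AND A CASCADE OF SATELLITES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed modes are orthonormal functions that minimize their energy plus $1/\mu$ times their $L^1$-norms, and they are valued for their compact support. We ask how many pieces this support has and how far apart they lie. We answer for the continuum model of $N\ge3$ free electrons on a circle, when $\mu$ slightly exceeds the value $\mu_c$ at which neighbouring modes touch. For $\mu\le\mu_c$, each mode is supported on one interval. For $\mu_c<\mu<(1+c_0)\mu_c$, with $c_0>0$ independent of $N$, we prove that the global minimizer is unique up to symmetries and consists of equally spaced translates of one function. The support of this function has exactly $N$ components: a core, and a negative satellite at the centre of every other mode. The logarithm of the height of the $n$-th satellite is governed by a binary digit sum of order $n^{\log_2(9/5)}$. In this window of $\mu$, the modes therefore have neither bounded range nor exponential decay uniformly in $N$.

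**Key words.** compressed modes; $\ell_1$-regularization; orthogonality constraints; crystallization

**AMS subject classifications.** 49R05, 90C26, 35R35, 65K10

## 1. Introduction

An $L^1$-penalty tends to make the solution of a variational problem vanish on a large set. Ozoliņš, Lai, Caflisch and Osher [14] used this effect to replace the eigenfunctions of a Schrödinger operator by localized orthonormal functions, the *compressed modes*. For $N$ free electrons on a circle of length $L_0$, these are the real-valued solutions of

$$\min\ \sum_{j=1}^N\Big(\frac1\mu\|\psi_j\|_1+\frac12\|\psi_j'\|_2^2\Big)\quad\text{s.t.}\quad\langle\psi_j,\psi_k\rangle=\delta_{jk}.\tag{1.1}$$

The discretization of (1.1) is a standard test for non-smooth optimization with orthogonality constraints. Chen, Ji and You [9] solve it with their PAMAL method and report compactly supported modes.

On a circle, compact support is a useful property only if it holds uniformly in the size of the system. This raises the following question.

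*At fixed $\mu$ and fixed density $N/L_0$, how many components does the support of a compressed mode have, and do they stay within a bounded distance of each other as $N$ grows?*

The modes have room to avoid each other exactly when

$$\mu\le\mu_c:=\sqrt{3\pi}\,\Big(\frac{L_0}{2\pi N}\Big)^{5/2}.$$

One might expect that slightly above $\mu_c$ each mode meets only its neighbours. We show that it meets all the other modes. Let $\beta(k)$ be the number of ones in the binary expansion of $k$, and put

$$t:=2\pi\big(1-(\mu_c/\mu)^{2/5}\big),\qquad S(n):=\sum_{k=0}^{n-1}(4/5)^{\beta(k)}.\tag{1.2}$$

Theorem 3.1 gives absolute constants $t_0,c,C>0$ such that the following hold for all $N\ge3$ and $0<t<t_0$.

(a) *Crystallization.* The global minimizer of (1.1) is unique up to signs, permutations and a common translation. Its members are equally spaced translates of one even function.

(b) *A cascade of satellites.* The support of each mode has exactly $N$ components. Besides its core, the mode has a bump of the opposite sign at the centre of every other mode. In the units of Section 1.2, the bump $n\le N/2$ sites away has radius between $(ct)^{S(n)}$ and $(Ct)^{S(n)}$.

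The mechanism is as follows. The cheapest way for a mode to cancel a small overlap with a neighbour is to place a negative bump where that neighbour is largest. Both neighbours of a mode choose the same place. Their bumps then overlap each other, this new overlap must be cancelled in turn, and the process runs around the whole circle.

### 1.1. Related work on compressed modes

The single mode of (1.1) is computed in [14], and the elementary case $\mu\le\mu_c$ essentially goes back to that paper. The single mode is also the optimizer of the sharp Nash inequality [7, 16].

The closest earlier work is that of Barekat, Caflisch and Osher [2], who bound the measure of the support. Such a bound does not control the diameter or the number of components. Consistency as $\mu\to\infty$ is proved in [1], and completeness results are given in [17]. Compressed plane waves [3, 15] impose as a constraint that the modes be translates of one function. To our knowledge, this symmetry has not previously been proved for overlapping minimizers of (1.1), nor have such minimizers been determined.

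Algorithms for the discretized problem include the SOC method [13], the PAMAL method [9] and the manifold proximal gradient method [8]. The guarantees in [8, 9] concern Karush–Kuhn–Tucker (KKT) points, whereas our question requires global optimality.

We borrow three standard ideas. Convexity of an effective pair interaction is the usual route to one-dimensional crystallization; see the survey [4]. Translation modes are removed by modulation, as in the stability theory of solitons [18]. That an $L^1$-term produces a free boundary goes back to Brezis [5]. The new difficulty is that the Lagrange multipliers do not decay with distance: every pair of modes is coupled with strength close to $1/2$, yet all estimates must be uniform in $N$.

### 1.2. Notations and preliminaries

Let $\kappa=(3\pi)^{1/5}\mu^{-2/5}$ and write each mode of (1.1) as $(\kappa/3\pi)^{1/2}\psi_j(\kappa x)$. Up to the factor $\kappa^2/6\pi$, the problem becomes

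$$\min\ \sum_{j\in\mathbb Z_N}F(\psi_j)\quad\text{s.t.}\quad\langle\psi_j,\psi_k\rangle=3\pi\delta_{jk},\qquad F(v):=\|v'\|^2+2\|v\|_1.\tag{1.3}$$

It is posed in $H^1(\mathbb T_L)$, where $\mathbb T_L=\mathbb R/L\mathbb Z$, $L=Na$ and $a=2\pi-t$. A family satisfying the constraints in (1.3), on any circle, is called *admissible*.

We write $\|\cdot\|$ for the $L^2$-norm and $\|v\|_X:=\|v\|_{H^1}+\|v\|_1$. For $n\in\mathbb Z_N$, $|n|$ is the cyclic distance to $0$. Functions supported in $(-4,4)$ are also regarded as functions on the circle. The letters $c,C$ denote positive absolute constants. All $O(\cdot)$ and $o(1)$ terms are uniform in $N$, in the indices and in the space variable. Unless stated otherwise, they refer to $t\to0^+$.

Let $\varphi(x)=1+\cos x$ for $|x|\le\pi$ and $\varphi(x)=0$ otherwise. Then $\|\varphi\|^2=3\pi$, $F(\varphi)=5\pi$ and $-\varphi''+\mathbf 1_{(-\pi,\pi)}=\varphi$.

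**THEOREM 1.1** ([7, 16]). *Every $v\in H^1(\mathbb R)\cap L^1(\mathbb R)$ satisfies $\|v\|^6\le\frac{27}{16\pi^2}\|v'\|^2\|v\|_1^4$. Equality holds only for multiples of dilated translates of $\varphi$.*

By the inequality of arithmetic and geometric means, it follows that

$$F(v)\ge5\pi\big(\|v\|^2/3\pi\big)^{3/5}.\tag{1.4}$$

If $\|v\|^2=3\pi$, equality holds only for $v=\pm\varphi(\cdot-x)$.

Set $\theta=4/5$ and $\gamma=\log_2(9/5)\approx0.848$. Separating even and odd $k$ in (1.2) gives

$$S(n)=S(\lceil n/2\rceil)+\theta S(\lfloor n/2\rfloor).\tag{1.5}$$

Thus $S(2^k)=(9/5)^k$, and monotonicity yields $\frac59n^\gamma\le S(n)\le\frac95n^\gamma$. Recurrences of this type, including versions with minimization, are studied in [11]. We include a proof of the one further property we need.

**LEMMA 1.2.** *If $0\le i\le j$, then $S(i+j)\le\theta S(i)+S(j)$.*

*Proof.* We use induction on $i+j$. The cases $i=0$ and $i=j$ are equalities. If $i$ and $j$ are not both odd, apply (1.5) to $i+j$, and apply the induction hypothesis to $(\lceil i/2\rceil,\lceil j/2\rceil)$ and $(\lfloor i/2\rfloor,\lfloor j/2\rfloor)$. If $i=2p+1<j=2q+1$, then $S(p+1)\ge S(p)$ gives

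$$\theta S(i)+S(j)\ge[\theta S(p)+S(q+1)]+\theta[\theta S(p+1)+S(q)]\ge(1+\theta)S(p+q+1)=S(i+j).\qquad\square$$

## 2. Construction of the modes

Let $t>0$ be small and $N\ge3$. We look for a function

$$\psi=w-\sum_{n\in\mathbb Z_N\setminus\{0\}}u_n(\cdot-na).\tag{2.1}$$

The *core* $w$ and the *satellites* $u_n=u_{-n}$ are even, non-negative $C^1$-functions on $\mathbb R$. They are positive exactly on $(-R,R)$ and $(-r_n,r_n)$, respectively, where $R$ is close to $\pi$ and the $r_n$ are small.

Put $A(s)=\int_{\mathbb R}w(x)w(x-s)\,dx$. The translates $\psi(\cdot-ja)$ are admissible if and only if

$$\|w\|^2+\sum_{l\ne0}\|u_l\|^2=3\pi,\qquad 2\langle w,u_n\rangle=q_n:=\mathbf 1_{|n|=1}A(a)+\sum_{l\ne0,n}\langle u_l,u_{n-l}\rangle\quad(n\neq0).\tag{2.2}$$

With multipliers $\Lambda_n=\Lambda_{-n}$ and $\Lambda_0=-\lambda$, the KKT equations on the support of $\psi$ are

$$-w''+1=\lambda w+\sum_{l\ne0}\Lambda_lu_l-\Lambda_1\big[w(\cdot-a)+w(\cdot+a)\big]\quad\text{on }(-R,R),\tag{2.3}$$

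$$-u_n''=f_n\quad\text{on }(-r_n,r_n),\qquad f_n:=\Lambda_nw-1-\sum_{l\ne0}\Lambda_{n-l}u_l.\tag{2.4}$$

**PROPOSITION 2.1.** *For all sufficiently small $t>0$ and all $N\ge3$, the system* (2.2)–(2.4) *has a solution with the following properties.*

(i) $|\lambda-1|+|R-\pi|+\|w-\varphi\|_{C^1}=O(t^3)$, *and* $w''(x)=-\cos x+o(1)$ *on* $(-R,R)$.

(ii) *On $(-r_n,r_n)$, we have $u_n(y)=(1+o(1))(r_n^2-y^2)^2/48$ and $|u_n''|\le r_n^2$. Moreover,*
$$r_1^5=\big(\tfrac3{32}+o(1)\big)t^5,\qquad(ct)^{S(|n|)}\le r_n\le(Ct)^{S(|n|)}.$$

(iii) $-1\le f_n(y)\le\min\{0,\ r_n^2-y^2/8\}$ *for* $r_n\le|y|\le1$.

(iv) *There is $\Lambda_*=\frac12+O(t^3)$ such that* $\sum_{n\ne0}|\Lambda_n-\Lambda_*|=O(t^2)$.

(v) $\|\psi-\varphi\|_{H^1}=O(t^3)$ *and* $F(\psi)=5\pi+(1+o(1))\,t^5/120$.

In Section 2.1 we solve (2.3) and (2.4) with the coupling terms frozen. In Section 2.2 we restore the coupling by a fixed point argument.

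### 2.1. The two sub-problems

**LEMMA 2.2** (Core). *Let $h\in C[0,4]$ and $m\in\mathbb R$ be sufficiently small. There are $\lambda$, $R$ and an even $w\in C^1(\mathbb R)$, all depending continuously on $(h,m)$, such that $w>0$ on $(-R,R)$, $w=0$ elsewhere, and*
$$-w''+1=\lambda w+h(|x|)\ \text{ on }(-R,R),\qquad\|w\|^2=3\pi-m.$$
*Moreover,* $|\lambda-1|+|R-\pi|+\|w-\varphi\|_{C^1}\le C(\|h\|_{L^1(0,R)}+|m|)$.

*Proof.* Write $\lambda=k^2$. The solution on $[0,R]$ with $w(R)=w'(R)=0$ is
$$w(x)=k^{-1}\int_x^R(1-h(y))\sin k(y-x)\,dy.$$
We need $w'(0)=0$ and $2\int_0^Rw^2=3\pi-m$. For $h=0$, the two left-hand sides are
$$-k^{-1}\sin kR\qquad\text{and}\qquad2k^{-5}\int_0^{kR}(1-\cos s)^2\,ds.$$
In the variables $(kR,k)$, their Jacobian at $(\pi,1)$ is triangular with diagonal entries $1$ and $-15\pi$. The implicit function theorem therefore gives $(k,R)$.

The function $h$ changes both left-hand sides, and also $w$ in $C^1[0,R]$, by $O(\|h\|_{L^1(0,R)})$. This gives the estimate. Finally, $w$ is positive near $\pm R$ because $w''$ is close to $1$ there, and on the rest of $(-R,R)$ because it is close to $\varphi$. $\square$

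**LEMMA 2.3** (Satellite). *Let $w,g$ be even $C^1$-functions on $[-1,1]$. Suppose that $w=\varphi+o(1)$ in $C^2[-1,1]$, that $|g|\le t$, and that $g'$ is $t$-Lipschitz. For $0<r=o(1)$, define*
$$\Lambda=\frac{\int_{-r}^r(1+g)}{\int_{-r}^rw},\qquad f=\Lambda w-1-g.$$
*Let $u$ solve $-u''=f$ on $(-r,r)$ with $u(\pm r)=0$, and extend it by zero. Then $\Lambda=\frac12+o(1)$, $u\in C^1(\mathbb R)$, and on $(-r,r)$,*
$$u(y)=(1+o(1))(r^2-y^2)^2/48,\qquad|u''|\le r^2.$$
*Also, $-1\le f(y)\le\min\{0,r^2-y^2/8\}$ for $r\le|y|\le1$.*

*Proof.* Since $w(0)=2+o(1)$, we have $\Lambda=\frac12+o(1)$. Hence $f''=-\frac12\cos y+o(1)\le-\frac14$ almost everywhere on $[-1,1]$. The function $f$ is even and has mean zero on $(-r,r)$. It follows that $u'(\pm r)=0$ and
$$f(y)=r^2/12-y^2/4+o(r^2),\qquad|y|\le r.$$
Integrating twice from the nearer endpoint gives $u=(r^2-y^2)^2/48+o(r^2)(r-|y|)^2$, as claimed. The upper bounds on $f$ follow from $f(r)<0$, $f(0)\le r^2$ and $f''\le-\frac14$. The lower bound holds because $\Lambda w\ge g$. $\square$

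### 2.2. The fixed point map and its well definedness

For a large constant $K$, chosen below, and for integers $n\ge1$, put
$$\rho_n^-=K\Big(\frac{t^5}{20K}\Big)^{S(n)},\qquad\rho_n^+=\frac1{Kn^2}\Big(\frac{Kt^5}5\Big)^{S(n)}.$$
Thus $\rho_1^-=t^5/20$ and $\rho_1^+=t^5/5$. For large $K$, the growth of $S$ gives $\rho_n^-\le\rho_n^+$ for all $n$. Both sequences decrease when $t$ is small.

Let $\mathcal K$ be the set of tuples $(h,m,(g_n,\rho_n)_{n\ne0})$, symmetric under $n\mapsto-n$, such that

- $h$ is $1$-Lipschitz on $[0,4]$, $|h|\le t^{3/2}$, and $0\le m\le t^3$;
- $g_n\in C^1[-1,1]$ is even, $|g_n|\le t$, and $g_n'$ is $t$-Lipschitz;
- $\rho_{|n|}^-\le\rho_n\le\rho_{|n|}^+$.

This set is non-empty, convex, and compact in the uniform topology.

---

**Map 1**: the map whose fixed points solve (2.2)–(2.4)

1. Obtain $(\lambda,R,w)$ from $(h,m)$ by Lemma 2.2, and set $\Lambda_0=-\lambda$.
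2. For $n\ne0$, set $r_n=\rho_n^{1/5}$ and obtain $(\Lambda_n,u_n)$ from $(w,g_n,r_n)$ by Lemma 2.3.
3. With $H=\sum_{l\ne0}\Lambda_lu_l-\Lambda_1w(\cdot-a)$ and $q_n$ as in (2.2), return
$$\hat h(x)=H(\min\{x,\pi+t\}),\quad\hat m=\sum_{l\ne0}\|u_l\|^2,\quad\hat g_n=\sum_{l\ne0}\Lambda_{n-l}u_l,\quad\hat\rho_n=\frac{\rho_nq_n}{2\langle w,u_n\rangle}.$$

---

*Proof of Proposition 2.1.* Map 1 is continuous. We show that it sends $\mathcal K$ into itself if $K$ is a large absolute constant and $t$ is then small.

Lemma 2.2 gives $R=\pi+O(t^{3/2})$, and $w''=-\cos x+o(1)$ on $(-R,R)$. The growth of $S$ gives $\sum_{l\ne0}r_l=O(t)$. Hence $\hat g_n$ and $\hat g_n''$ are $O(t^2)$, and $\hat m=O(t^9)$. On $[0,\pi+t]$, the function $w(\cdot-a)$ is $O(t^2)$ and its derivative is $O(t)$. So $\hat h$, $\hat m$ and $\hat g_n$ satisfy the required bounds.

It remains to treat $\hat\rho_n$. Define $\Phi(x,y)=\max(x,y)^\theta\min(x,y)$, which increases in each variable. By Lemma 2.3, $\langle w,u_n\rangle=(2+o(1))\rho_n/45$, and

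$$\hat\rho_n=\big(\tfrac{45}4+o(1)\big)q_n,\qquad c\,\Phi(\rho_l,\rho_k)\le\langle u_l,u_k\rangle\le C\,\Phi(\rho_l,\rho_k).\tag{2.5}$$

Here $c$ and $C$ do not depend on $K$, once $t$ is small.

Suppose that $|n|=1$. We have $2R-a=(1+o(1))t$, and $w(R-z)=(1+o(1))z^2/2$ for $0\le z\le2t$. Therefore
$$A(a)=(1+o(1))\int_0^t\frac{z^2(t-z)^2}4\,dz=(1+o(1))\frac{t^5}{120}.$$
The other terms of $q_1$ sum to $O(t^9)$. Thus $\hat\rho_1=(\frac3{32}+o(1))t^5$, which lies in $[\rho_1^-,\rho_1^+]$.

Suppose that $|n|\ge2$. For $l\ne0,n$, let $i\le j$ be the numbers $|l|$ and $|n-l|$ in increasing order. Then $i+j\ge|n|$ and $j\ge|n|/2$, and each $i$ arises from at most four values of $l$. By Lemma 1.2,
$$\Phi(\rho_l,\rho_{n-l})\le(\rho_i^+)^\theta\rho_j^+\le4K^{-\theta}\,i^{-8/5}\rho_{|n|}^+.$$
Summing over $l$ gives $\hat\rho_n\le CK^{-\theta}\rho_{|n|}^+$. For the lower bound, keep one term with $i=\lfloor|n|/2\rfloor$ and $j=\lceil|n|/2\rceil$. By (1.5) and (2.5),
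$$\hat\rho_n\ge c(\rho_i^-)^\theta\rho_j^-=cK^\theta\rho_{|n|}^-.$$
So $\rho_{|n|}^-\le\hat\rho_n\le\rho_{|n|}^+$ when $K$ is large.

Schauder's theorem now gives a fixed point. Since $R<\pi+t$, it solves (2.2)–(2.4), and (ii) and (iii) follow from the estimates above. At the fixed point, $\|h\|_{L^1(0,R)}=O(t^3)$, so Lemma 2.2 gives (i).

For (iv), set $\Lambda_*=1/\big(w(0)-\sum_{l\neq0}u_l(0)\big)=\frac12+O(t^3)$. The definition of $f_n$ gives
$$(\Lambda_n-\Lambda_*)\,w(0)=f_n(0)+\sum_{l\ne0}(\Lambda_{n-l}-\Lambda_*)\,u_l(0).$$
Let $\Delta=\sum_{n\ne0}|\Lambda_n-\Lambda_*|$. Since $|f_n(0)|\le r_n^2$, summation yields $w(0)\Delta\le Ct^2+Ct^4(\Delta+2)$. Hence $\Delta=O(t^2)$.

For (v), let $\eta=\psi-\varphi$. By (i) and (ii), $\|\eta\|_{H^1}=O(t^3)$. The equation for $\varphi$ and the equality $\|\psi\|=\|\varphi\|$ give
$$F(\psi)-5\pi=\|\eta'\|^2-\|\eta\|^2+2\|\psi\|_1-2\int_{-\pi}^\pi\psi=2\sum_{n\ne0}\|u_n\|_1+O(t^6).$$
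The right-hand side is $(4+o(1))r_1^5/45=(1+o(1))t^5/120$. $\square$

## 3. Optimality analysis

We can now state the main result.

**THEOREM 3.1.** *There is an absolute constant $t_0>0$ such that the following hold for every $N\ge3$, with $a=2\pi-t$ and $L=Na$.*

(a) *If $t\le0$, the minimizers of* (1.3) *are exactly the families $\pm\varphi(\cdot-x_j)$ whose supports have disjoint interiors.*

(b) *If $0<t<t_0$, let $\psi$ be the function* (2.1) *given by Proposition 2.1. Up to signs and permutations, the minimizers of* (1.3) *are exactly the families $\{\psi(\cdot-x_0-ja)\}_{j\in\mathbb Z_N}$ with $x_0\in\mathbb T_L$. In particular, the support of every mode has exactly $N$ components, the radii of the satellites satisfy*
$$(ct)^{S(|n|)}\le r_n\le(Ct)^{S(|n|)},$$
*and the minimum equals $N\big(5\pi+(1+o(1))t^5/120\big)$.*

The proof has three parts. Section 3.1 shows that a mode of nearly minimal energy is close to a translate of $\pm\varphi$. Section 3.2 shows that the constructed family is optimal among families of such modes. Section 3.3 shows that a minimizer contains no other modes.

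### 3.1. Stability of a single mode

**LEMMA 3.2.** *Let $\ell\ge11\pi/2$, and let $v\in H^1(\mathbb T_\ell)$ satisfy $\|v\|^2=3\pi$. Then $F(v)\ge5\pi$. For every $\varepsilon>0$ there is $\delta>0$, independent of $\ell$, such that $F(v)\le5\pi+\delta$ implies $\|\pm v-\varphi(\cdot-x)\|_X\le\varepsilon$ for some sign and some $x$.*

*Proof.* We may assume that $F(v)\le6\pi$, so that $\|v\|_1\le3\pi$. Let $\nu=\min|v|$. Cut the circle at a zero of $\tilde v=|v|-\nu$ and extend $\tilde v$ by zero to $\mathbb R$. Then $F(\tilde v)=F(v)-2\nu\ell$ and $0\le3\pi-\|\tilde v\|^2\le6\pi\nu$. By (1.4), $F(\tilde v)\ge\frac53\|\tilde v\|^2$. Therefore
$$F(v)\ge5\pi+\nu(2\ell-10\pi)\ge5\pi+\tfrac2{11}\nu\ell.$$

Now take any sequence $v_i$, on circles of lengths $\ell_i$, with $F(v_i)\to5\pi$. Then $\nu_i\ell_i\to0$, $\|\tilde v_i\|^2\to3\pi$ and $F(\tilde v_i)\to5\pi$. Since $\|\tilde v_i\|^2\le\|\tilde v_i\|_\infty\|\tilde v_i\|_1$, we may translate so that $\tilde v_i(0)\ge\frac12$. A sub-sequence converges, weakly in $H^1(\mathbb R)$ and locally uniformly, to some $\bar v\ne0$.

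By weak convergence and the Brezis–Lieb lemma [6], $F(\tilde v_i)-F(\tilde v_i-\bar v)\to F(\bar v)$, and likewise for $\|\cdot\|^2$. With $s=\|\bar v\|^2/3\pi\in(0,1]$, (1.4) gives $s^{3/5}+(1-s)^{3/5}\le1$. Hence $s=1$, $F(\bar v)=5\pi$ and $\|\tilde v_i-\bar v\|_X\to0$. So $\bar v$ is a translate of $\varphi$, and $\||v_i|-\varphi(\cdot-x_i)\|_X\to0$ on the circles for suitable $x_i$.

Fix a small $z>0$. For large $i$, the function $v_i$ has constant sign on $\{|x-x_i|\le\pi-z\}$. Outside this set, $v_i$ and $\varphi(\cdot-x_i)$ have $X$-norm $O(z)$. Letting $z\to0$ completes the proof. $\square$

In particular, $F(v)=5\pi$ only for $v=\pm\varphi(\cdot-x)$. Two such functions are orthogonal exactly when their supports have disjoint interiors, and $N$ of them fit on the circle when $t\le0$. This proves Theorem 3.1(a).

We also need the following inequality:

$$\|\zeta'\|^2\ge2\|\zeta\|^2\quad\text{for all }\zeta\in H_0^1(-\pi,\pi)\text{ orthogonal to }\varphi\text{ and }\varphi'.\tag{3.1}$$

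Indeed, the Dirichlet eigenvalues are $\frac14,1,\frac94,\dots$. The first eigenfunction is $e=\pi^{-1/2}\cos(x/2)$, and the second is a multiple of $\varphi'$. Since $\langle e,\varphi\rangle^2/\|\varphi\|^2=256/(27\pi^2)>0.96$, we have $\langle\zeta,e\rangle^2\le0.04\|\zeta\|^2$. Thus $\|\zeta'\|^2\ge\frac94\|\zeta\|^2-2\langle\zeta,e\rangle^2\ge2\|\zeta\|^2$.

### 3.2. A Lagrangian lower bound

The next result allows circles whose length differs from $Na$, which Section 3.3 requires.

**PROPOSITION 3.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For all sufficiently small $t>0$ and all $N\ge3$, there is $p\in(0,Ct^4)$ such that*
$$\sum_{j\in\mathbb Z_N}F(\psi_j)\ge NF(\psi)-p\,(\ell-Na)\tag{3.2}$$
*whenever $\ell\ge11\pi/2$, the family $(\psi_j)$ is admissible on $\mathbb T_\ell$, and each $\psi_j$ is within $\varepsilon_0$ of a translate of $\varphi$ in $H^1$. If $\ell=Na$ and equality holds, the family is a permutation of $\{\psi(\cdot-x_0-ja)\}$ for some $x_0$.*

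*Proof.* Fix a small $b>0$, to be chosen in Step 3. In this proof, $o(1)$ refers to $(\varepsilon_0,t)\to0$ with $b$ fixed, uniformly in $N$, in $\ell$ and in the family. The constants $C$ do not depend on $b$.

*Step 1: a comparison family.* Let $x_j$ minimize $\|\psi_j-\varphi(\cdot-x)\|$ over $x$, and put $\varphi_j=\varphi(\cdot-x_j)$. Then $\|\psi_j-\varphi_j\|_{H^1}=o(1)$ and $\langle\psi_j,\varphi_j'\rangle=0$. Orthogonality gives $\langle\varphi_j,\varphi_k\rangle=o(1)$ for $j\neq k$, so the centres $x_j$ are at least $2\pi-o(1)$ apart. Label them in cyclic order, and let $a_j$ be the gap from $x_j$ to $x_{j+1}$. Then $\sum_ja_j=\ell$. Define
$$\chi_j=w(\cdot-x_j)-\sum_{k\ne j}u_{k-j}(\cdot-x_k),\qquad\eta_j=\psi_j-\chi_j.$$
Each satellite is thus attached to the core on which it sits. The pieces of $\chi_j$ have disjoint supports, so $F(\chi_j)=F(\psi)$ and $\|\chi_j\|^2=3\pi$. Using the evenness of $w$ and the identity $2\langle\eta_j,\chi_j\rangle=-\|\eta_j\|^2$, we get

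$$\|\eta_j\|_{H^1}=o(1),\qquad\langle\eta_j,\varphi_j'\rangle=0,\qquad|\langle\eta_j,\varphi_j\rangle|\le o(1)\|\eta_j\|.\tag{3.3}$$

Consider the Lagrangian
$$\mathcal L(v_1,\dots,v_N)=\sum_jF(v_j)+\sum_{j,k}\Lambda_{j-k}\big(\langle v_j,v_k\rangle-3\pi\delta_{jk}\big).$$
By (2.2), $\langle\chi_j,\chi_{j+1}\rangle=A(a_j)-A(a)$, and $\langle\chi_j,\chi_k\rangle=0$ for $|j-k|\ge2$. Hence

$$\mathcal L(\chi)=NF(\psi)+2\Lambda_1\sum_j\big(A(a_j)-A(a)\big).\tag{3.4}$$

*Step 2: the first variation.* Let $J_j=(x_j-R,x_j+R)$, and define
$$e_j=\Lambda_1\mathbf 1_{J_j}\sum_\pm\big[w(\cdot-x_j\mp a)-w(\cdot-x_{j\pm1})\big],\qquad\sigma_j=\chi_j''-\sum_k\Lambda_{j-k}\chi_k-e_j.$$
The function $\sigma_j$ takes the following values almost everywhere.

- On $J_j$, we have $\sigma_j=1$ by (2.3).
- At $x_k+y$, where $n=k-j\ne0$ and $|y|\le1$, we have $\sigma_j=-u_n''(y)-f_n(y)-1$. This equals $-1$ for $|y|<r_n$. Otherwise it equals $-1-f_n(y)\in[-1,0]$.
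- Elsewhere, $\sigma_j=-\sum_{k\ne j}\Lambda_{j-k}w(\cdot-x_k)$, so $|\sigma_j|\le\frac12(1+\cos1)+o(1)<\frac45$.

Thus $|\sigma_j|\le1$ and $\langle\sigma_j,\chi_j\rangle=\|\chi_j\|_1$. Put
$$s_j=2\int(|\psi_j|-\sigma_j\psi_j)\ge0,\qquad D_j=\|\eta_j\|_{H^1}^2+s_j.$$
The family $(\psi_j)$ is admissible, so its energy equals its Lagrangian. Expanding $\mathcal L$ about $\chi$ gives the exact identity

$$\sum_jF(\psi_j)=\mathcal L(\chi)+\mathcal Q-2\sum_j\langle e_j,\eta_j\rangle,\tag{3.5}$$

where
$$\mathcal Q=\sum_j\big(\|\eta_j'\|^2-\lambda\|\eta_j\|^2+s_j\big)+\sum_{j\ne k}\Lambda_{j-k}\langle\eta_j,\eta_k\rangle.$$

Let $Z_j$ be the set of points outside $J_j$ at distance at least $b$ from every centre. On $Z_j$ we have $\chi_j=0$, and $|\sigma_j|\le1-b^2/10$ by Proposition 2.1(iii). Hence $s_j\ge\frac{b^2}5\int_{Z_j}|\eta_j|$. Together with (3.3), this gives

$$\max_k\|\eta_k\|_\infty\int_{Z_j}|\eta_j|\le o(1)\,s_j.\tag{3.6}$$

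*Step 3: coercivity.* We claim that

$$\mathcal Q\ge\tfrac14\sum_jD_j.\tag{3.7}$$

Let $P_j=\{b\le|x-x_j|\le\pi-b\}$. A point outside $P_j\cup Z_j$ is within $b$ of a centre or of $x_j\pm\pi$. These points have disjoint unit neighbourhoods. The Sobolev inequality on each neighbourhood, and (3.6) on $Z_j$, give

$$\int_{\mathbb T_\ell\setminus P_j}\eta_j^2\le(Cb+o(1))D_j.\tag{3.8}$$

We first bound the off-diagonal part of $\mathcal Q$. Its coefficients are not summable uniformly in $N$, but they are nearly constant, and the constant is positive. By Proposition 2.1(iv),
$$\sum_{j\ne k}\Lambda_{j-k}\langle\eta_j,\eta_k\rangle\ge\Lambda_*\Big(\Big\|\sum_j\eta_j\Big\|^2-\sum_j\|\eta_j\|^2\Big)-o(1)\sum_j\|\eta_j\|^2.$$
The sets $P_j$ are disjoint, and $P_j\subset Z_k$ for $k\ne j$. Therefore, by (3.6),
$$\Big\|\sum_j\eta_j\Big\|^2\ge\sum_j\int_{P_j}\Big(\eta_j^2-2|\eta_j|\sum_{k\ne j}|\eta_k|\Big)\ge\sum_j\int_{P_j}\eta_j^2-o(1)\sum_ks_k.$$
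With (3.8), we obtain

$$\sum_{j\ne k}\Lambda_{j-k}\langle\eta_j,\eta_k\rangle\ge-(Cb+o(1))\sum_jD_j.\tag{3.9}$$

We next bound the diagonal part. The interval $[x_j+\pi+b,\,x_j+\pi+2b]$ lies in $Z_j$. By (3.6), it contains a point where $\eta_j^2\le o(1)s_j$. The same holds to the left of the core. Integrating $\eta_j'$ from these two points gives
$$\eta_j(x_j\pm\pi)^2\le(Cb+o(1))D_j.$$
On $(x_j-\pi,x_j+\pi)$, subtract from $\eta_j$ the affine function with the same boundary values. Then remove the components along $\varphi_j$ and $\varphi_j'$. The resulting function $\zeta$ satisfies the hypotheses of (3.1), up to translation. By (3.3), $\|\eta_j-\zeta\|_{H^1}^2\le(Cb+o(1))D_j$ on this interval. Hence (3.1) and (3.8) give
$$\|\eta_j'\|^2\ge2\|\eta_j\|^2-(C\sqrt b+o(1))D_j.$$
Since $\lambda=1+o(1)$, it follows that
$$\|\eta_j'\|^2-\lambda\|\eta_j\|^2+s_j\ge\big(\tfrac13-C\sqrt b-o(1)\big)D_j.$$
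Sum over $j$ and add (3.9). Choosing first $b$, and then $\varepsilon_0$ and $t$, small enough proves (3.7).

*Step 4: the gaps.* Put $\tau=2R-a=t+O(t^3)$ and $\tau_j=\max\{2R-a_j,0\}=o(1)$. Let $\omega(z)=w(R-z)$ and
$$V(s)=\int_0^s\omega(z)\,\omega(s-z)\,dz.$$
Then $A(a)=V(\tau)$ and $A(a_j)=V(\tau_j)$. For $0\le z\le\max(\tau,\tau_j)$ we have $\omega'(z)=(1+o(1))z$. In the same range,
$$V''(s)=\int_0^s\omega'(z)\,\omega'(s-z)\,dz=(1+o(1))s^3/6.$$
Set $G_j=(\tau_j-\tau)^2(\tau_j+\tau)^3$. Since $V'(\tau)>0$ and $\tau_j-\tau\ge a-a_j$, Taylor's formula gives

$$A(a_j)-A(a)\ge V'(\tau)(a-a_j)+cG_j.\tag{3.10}$$

At the point $x_j+R-z$ of $J_j$, the term of $e_j$ that comes from the right neighbour equals $\Lambda_1[\omega(\tau-z)-\omega(\tau_j-z)]$. Its $L^1$-norm is at most $C|\tau_j-\tau|(\tau_j+\tau)^2$. The left neighbour is treated in the same way. Hence $\|e_j\|_1^2\le o(1)(G_j+G_{j-1})$, and

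$$2|\langle e_j,\eta_j\rangle|\le C\|e_j\|_1\|\eta_j\|_{H^1}\le\tfrac18D_j+o(1)(G_j+G_{j-1}).\tag{3.11}$$

Let $p=2\Lambda_1V'(\tau)=(1+o(1))t^4/24$. Inserting (3.4), (3.7), (3.10) and (3.11) into (3.5) gives
$$\sum_jF(\psi_j)\ge NF(\psi)-p(\ell-Na)+\tfrac18\sum_jD_j+c\sum_jG_j.$$
This proves (3.2). Equality forces $\eta_j=0$ and $\tau_j=\tau>0$ for all $j$. Then $a_j=a$ and $\psi_j=\psi(\cdot-x_j)$. $\square$

### 3.3. Exclusion of defects

The total excess energy is of order $Nt^5$. For large $N$, this alone does not prevent a few modes from being far from every translate of $\pm\varphi$. We exclude such modes by replacing them with exact copies of $\varphi$ on a longer circle.

*Proof of Theorem 3.1(b).* Let $(\psi_j)$ be admissible on $\mathbb T_L$ with $\sum_jF(\psi_j)\le NF(\psi)$. It suffices to show that this is one of the families in the statement.

Decrease $\varepsilon_0$, if necessary, so that orthogonal functions within $\varepsilon_0$ of translates of $\varphi$ have centres at least $2\pi-1$ apart. Let $\delta$ correspond to $\varepsilon_0/2$ in Lemma 3.2, and assume $t<\delta$. The excesses $d_j=F(\psi_j)-5\pi$ are non-negative, and $\sum_jd_j\le Nt^5$ by Proposition 2.1(v).

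Call $j$ *regular* if $d_j\le\delta$, and let $M$ be the number of other indices. For regular $j$, choose the sign of $\psi_j$ and a centre $x_j$ that minimize $\epsilon_j:=\|\psi_j-\varphi(\cdot-x_j)\|_X$. Then $\epsilon_j\le\varepsilon_0/2$. If $M=0$, Proposition 3.3 completes the proof. Suppose that $M\ge1$.

We first find a point at which to cut the circle. Call $j$ *very regular* if $d_j\le t$. All but at most $Nt^4$ indices are very regular, and for these $\epsilon_j=o(1)$ by Lemma 3.2. Hence $\sum_{j\text{ regular}}\epsilon_j\le Nz^2$ for some $0<z=o(1)$.

Order the regular centres cyclically. At least $N(1-2t^4)\ge N/2$ very regular indices $j$ have a very regular successor, whose centre is then at least $2\pi-o(1)$ away. For these $j$, the intervals $I_j=[x_j+\pi-z,\,x_j+\pi]$ are disjoint, and $\sum_{k\text{ regular}}\varphi(\cdot-x_k)=o(1)$ on each of them. Their total length is at least $Nz/2$. By averaging, one of them contains a point $y$ with
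$$\sum_{k\text{ regular}}|\psi_k(y)-\varphi(y-x_k)|\le2z.$$
So the vector $v=(\psi_k(y))_{k\text{ regular}}$ has $\ell_1$-norm $|v|_1=o(1)$.

Discard the $M$ irregular modes, and insert an interval of length $2\pi M+2$ at $y$. Extend each regular mode linearly from $v_k$ to $0$ on the first unit of this interval, linearly from $0$ to $v_k$ on the last unit, and by zero in between. The total energy increases by $\sum_k(2v_k^2+2|v_k|)=o(1)$. The Gram matrix becomes $3\pi I+\frac23vv^\top$.

To restore orthogonality, apply to the extended modes the matrix
$$\Big(I+\frac2{9\pi}vv^\top\Big)^{-1/2}=I-\xi vv^\top,\qquad0\le\xi\le1.$$
This changes mode $k$ by $O(|v_k|\,|v|_1)$ in $X$, so it changes the total energy by $o(1)$. Finally, place $M$ non-overlapping translates of $\varphi$ in the middle of the inserted interval, where all the other modes vanish.

We now have an admissible family of $N$ functions on a circle of length $Na+2\pi M+2$. For each regular $k$, the point $y$ lies outside the support of $\varphi(\cdot-x_k)$ or within $o(1)$ of one of its endpoints. So every new mode is within $\varepsilon_0/2+o(1)$ of a translate of $\varphi$ in $H^1$. Each discarded mode had energy above $5\pi+\delta$, so the new family has energy at most $NF(\psi)-\delta M+o(1)$. Proposition 3.3 gives
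$$\delta M\le p\,(2\pi M+2)+o(1).$$
Since $p=O(t^4)$, $M\ge1$ and $\delta$ is an absolute constant, this is impossible for small $t$. $\square$

## 4. Consequences for compressed modes

Throughout this section, $N\ge3$ and $0<t<t_0$, with $t_0$ decreased if necessary. By (1.2), this is a window $\mu_c<\mu<(1+c_0)\mu_c$ with an absolute constant $c_0>0$.

### 4.1. Range and decay

**COROLLARY 4.1.** *The support of each mode has measure $2\pi+O(t)$, but it meets every closed arc of length $a$. For $n\ne0$,*
$$\exp\big(-C|n|^\gamma\log(1/t)\big)\le|\psi(na)|\le\exp\big(-c|n|^\gamma\log(1/t)\big),\qquad\gamma=\log_2(9/5).$$
*For fixed $t$, no bound $|\psi(x)|\le Be^{-\alpha\operatorname{dist}(x,0)}$ with $B,\alpha>0$ holds for all $N$.*

*Proof.* The measure is $2R+2\sum_{n\neq0}r_n$, and $\psi$ is non-zero at every multiple of $a$. The two-sided bound follows from $|\psi(na)|=(1+o(1))r_n^4/48$, Proposition 2.1(ii) and the growth of $S$. For the last claim, take $n=\lfloor N/2\rfloor$, let $N\to\infty$, and use $\gamma<1$. $\square$

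These modes therefore decay more slowly than the exponentially localized Wannier functions of an isolated one-dimensional band [12]. Orthogonality alone does not cause this, since there are compactly supported $H^1$-functions whose translates overlap and are orthogonal [10]. The cascade is produced by the minimization.

### 4.2. Compressed plane waves

The first basic compressed plane wave [3, 15] minimizes $F$ among the functions whose translates by multiples of $a$ are admissible.

**COROLLARY 4.2.** *On $\mathbb T_{Na}$, the first basic compressed plane waves with shift $a$ are exactly the functions $\pm\psi(\cdot-x_0)$. In particular, their supports have $N$ components.*

*Proof.* The translates of a competitor $v$ form an admissible family of energy $NF(v)$. Apply Theorem 3.1(b). $\square$

### 4.3. Lagrange multipliers

A KKT multiplier of an admissible family is a symmetric matrix $B$ such that $\psi_j''-\sum_kB_{jk}\psi_k\in\partial|\cdot|(\psi_j)$ almost everywhere, for every $j$. For $t\le0$, every minimizer has the multiplier $B=-I$. Just past contact, the multiplier is a full matrix.

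**COROLLARY 4.3.** *The minimizer $\psi_j=\psi(\cdot-ja)$ has exactly one KKT multiplier. All its off-diagonal entries equal $\frac12+O(t^2)$, so its operator norm grows linearly in $N$.*

*Proof.* Apply Step 2 of the proof of Proposition 3.3 with $x_j=ja$. Then $e_j=0$, so $B_{jk}=\Lambda_{j-k}$ is a multiplier. Its entries are given by Proposition 2.1(iv).

If $E$ is the difference of two multipliers, then $\sum_kE_{jk}\psi_k=0$ on the open set $\{\psi_j\ne0\}$. This set contains all the points $la$. The matrix $(\psi_k(la))_{k,l}$ is strictly diagonally dominant, so $E=0$. $\square$

**REMARK 4.4** (Relation with computations). *The first three satellites have heights of order $t^4$, $t^{36/5}$ and $t^{52/5}$, and their widths also shrink rapidly. A fixed grid can resolve only a few of them. Our results concern the continuum problem, and we have not computed $c_0$. They make no claim about the discretized instances solved in* [9, 14].

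## 5. Conclusion

We have determined the global minimizers of the continuum free-electron compressed modes problem on a circle, for all $N\ge3$ and for $\mu$ in a window past contact whose relative width does not depend on $N$. The modes are equally spaced translates of one function. As $\mu$ crosses $\mu_c$, the number of components of each support jumps from $1$ to $N$, and the heights of the new components decay as a stretched exponential with exponent $\log_2(9/5)$. Whether the cascade persists for larger $\mu$, with a periodic potential, or in higher dimensions is not settled here.
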